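# A Threshold at 2k Observed Features for Online Sparse Logistic Regression with ℓ∞-Bounded Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round a learner picks $b$ of $d$ features, sees only those, and predicts a label. It competes with the best $k$-sparse linear predictor. We determine how large $b$ must be for the logistic loss, with features in $[-1,1]$ and predictors of $\ell_1$ norm at most 1. With $b=2k$, an inefficient learner has regret $\tilde O(d\sqrt{kT})$. With $b=(2-\varepsilon)k$, no learner has regret $\mathrm{poly}(d)\,T^{1-\delta}$ for all $k$, whatever its running time. The same threshold holds for every non-polynomial loss that has a continuous positive second derivative and whose labels can pull the prediction both ways. For these losses, $(1+\varepsilon)k$ features suffice if the budget only has to hold in expectation.

## 1 Introduction

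We study Kale's problem [2] of competing with the best $k$-sparse linear predictor while observing few features of each example. For the squared loss, the manuscript [1] shows that no efficient algorithm has regret $\mathrm{poly}(d)T^{1-\delta}$ unless NP ⊆ BPP. Foster, Kale and Karloff [3] prove this even with $O(k\log d)$ observed features. They also give an inefficient learner that observes $k+2$ features and has regret $\mathrm{poly}(d)\sqrt T$. So for the squared loss, the only obstacle is running time. Later work, such as [5, 6], keeps the same loss.

The learner of [3] relies on the loss being quadratic, so that it can be estimated from pairs of features. But [1] presents the task as classification, where the standard smooth loss is logistic. For that loss, treating each support as a bandit arm gives regret with a factor $d^{\Theta(k)}$. We ask how many features are needed to make the regret polynomial in $d$, even with unlimited time.

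For features in $[-1,1]$ and predictors of $\ell_1$ norm at most 1, the answer is twice the sparsity. A budget of $2k$ suffices for every loss with a continuous positive second derivative. A budget of $(2-\varepsilon)k$ fails for every such loss that is not a polynomial, under a mild condition on the labels. The lower bound uses no complexity assumption. Some condition on curvature is needed: for the absolute loss, no budget depending only on $k$ suffices.

Zolghadr et al. [4] charge a price for each feature, and their bound for general Lipschitz losses is exponential in $d$. For losses with a continuous positive second derivative, we obtain $\mathrm{poly}(d)\sqrt T$ against a predictor that pays $1+\varepsilon$ times the prices.

The closest earlier lower bounds are those of Bullins, Hazan and Koren [7]. They show that missing attributes limit the attainable accuracy for the absolute and hinge losses, in a batch model where the learner outputs a linear predictor.

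We borrow several ideas. Averaging two sampled experts to gain a variance term is used by Saad and Blanchard [8]. Parity is a classical way to hide a target from a learner with a restricted view [10]. Our noise is a linear secret sharing scheme, as in [11]. Lemma 4.1 combines a subspace design [12] with a discrete Brascamp–Lieb inequality, following Brakensiek et al. [13]. We prove that inequality by a doubling argument in the style of [14].

## 2 Model and Theorems

Fix a compact label space $Y$ and a loss $\ell:[-1,1]\times Y\to\mathbb R$. An adversary fixes the examples $(x_t,y_t)$ in advance. For $t=1,\dots,T$, a learner with *budget* $b$:

- chooses $I_t\subseteq[d]$ with $|I_t|\le b$;
- sees $x_t(I_t)$;
- predicts $\hat y_t\in[-1,1]$;
- sees $y_t$ and pays $\ell(\hat y_t,y_t)$.

Its regret is
$$\mathbb E\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{w\in W_k}\sum_{t=1}^T\ell(w\cdot x_t,y_t).$$

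We consider two normalizations. In the *box* normalization, used in [5, 15], $\|x_t\|_\infty\le1$ and $W_k$ consists of the $k$-sparse vectors with $\|w\|_1\le1$. In the *Euclidean* normalization, used in [1, 3], both norms are replaced by $\ell_2$ norms. In either case $|w\cdot x_t|\le1$.

An **SRA** (Sublinear Regret Algorithm) is a learner with regret at most $p(d)T^{1-\delta}$ for all $k\le d$ and all $T$, for some polynomial $p$ and some $\delta>0$. This is the SREA of [1] without the efficiency requirement. The learner may know $T$.

Derivatives of $\ell$ are taken in the prediction, and $\log$ has base 2. We call $\ell$:

- *regular* if $\ell,\ell',\ell''$ are continuous on $[-1,1]\times Y$ and $\ell''>0$;
- *two-sided* if for each $u\in(-1,1)$ there are labels $y_-,y_+$ with $\ell'(u,y_-)\le0\le\ell'(u,y_+)$;
- *polynomial* if the functions $\ell(\cdot,y)$ are polynomials of bounded degree.

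For a regular loss put $\alpha=\min\ell''$, $\beta=\max\ell''$ and $G=\max|\ell'|$. The logistic loss $\ln(1+e^{-yu})$, with $y=\pm1$, is regular, two-sided and not polynomial. It has $\beta/\alpha=\cosh^2(1/2)<4/3$.

**Theorem 2.1.** *Let $\ell$ be regular. In either normalization the following hold, with constants depending only on $\ell$.*

*(a) For some $r=r(\ell)$, a learner with budget $2k$ has regret $O\big(d^{r/2}\sqrt{kT\log(2dT)}\big)$. If $\ell$ is polynomial, budget $k$ suffices.*

*(b) If an integer $m\ge2$ satisfies $m^2/(2m-1)\ge\beta/\alpha$, a learner with budget $mk$ has regret $O\big(d\sqrt{kT\log(2dT)}\big)$. For the logistic loss one can take $m=2$.*

**Theorem 2.2.** *Let $0<\varepsilon<1$, let $k$ be large enough in terms of $\varepsilon$, and put $\kappa=\log k/(7\log\log k)$.*

*(a) Use the box normalization, and let $\ell$ be regular, two-sided and not polynomial. There is $\gamma=\gamma(\ell,k)>0$ such that, for all large $d$ and all $T\le d^{\kappa}$, every learner with budget $(2-\varepsilon)k$ has regret at least $\gamma T$ on some sequence.*

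*(b) In the Euclidean normalization, the same holds for the loss $(u-y)^2+|u-y|^3$ with $Y=[-1,1]$, with $\gamma T$ replaced by $\gamma d^{-3}T$.*

Since $\kappa\to\infty$, in both settings of Theorem 2.2 there is an SRA with budget $2k$ and none with budget $(2-\varepsilon)k$.

We do not claim a lower bound for the logistic loss in the Euclidean normalization. The lower bounds use the rule, from [1, 2], that all of $I_t$ is chosen before any of its features is seen. Our learners take time exponential in $k$. By [3], Theorem 2.1 cannot hold with polynomial time learners unless NP ⊆ BPP.

## 3 Proof of Theorem 2.1

The learner replaces the loss by a low-degree polynomial that lies below it. The polynomial touches the loss at a prediction that the learner has observed. The resulting error is proportional to the variance of the predictions, and averaging two predictions recovers it.

### 3.1 Algorithm

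Let $W$ be the set of vectors in $W_k$ whose entries are multiples of $1/(kT)$. Rounding towards zero changes a prediction by at most $1/T$, so replacing $W_k$ by $W$ costs at most $G$ in regret. Also $\log|W|=O(k\log(2dT))$.

We use the linear bandit algorithm of Bubeck, Cesa-Bianchi and Kakade [9], EXP2 with John's exploration. Its guarantee is as follows. Fix a $Q$-dimensional linear space of functions on $W$. In round $t$ the algorithm computes a distribution $\mu_t$ from the past. A function $L_t$ in the space is chosen, with $|L_t|\le B$, possibly at random and depending on the past. An action $v_t\sim\mu_t$ is drawn independently of $L_t$ given the past, and $L_t(v_t)$ is revealed. Then for every fixed $w\in W$,
$$\mathbb E\sum_t\big(L_t(v_t)-L_t(w)\big)=O\big(B\sqrt{QT\log|W|}\big).\tag{1}$$

Suppose we have polynomials $q_{z,y}$ of degree at most $r$, for $z\in[-1,1]$ and $y\in Y$, that are uniformly bounded and satisfy $q_{z,y}\le\ell(\cdot,y)$ on $[-1,1]$. We call these *minorants*. Given $m\ge2$, in round $t$ the learner does the following.

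- It draws $w^1,\dots,w^m$ independently from $\mu_t$ and observes the union of their supports.
- It computes $u_j=w^j\cdot x_t$ and predicts $\hat y_t=(u_1+\dots+u_m)/m$.
- It sets $z=(u_1+\dots+u_{m-1})/(m-1)$ and $L_t(w)=q_{z,y_t}(w\cdot x_t)$. It gives the bandit algorithm the action $v_t=w^m$ and the value $L_t(v_t)=q_{z,y_t}(u_m)$.

### 3.2 Analysis

The function $L_t$ does not depend on $w^m$, and it is a polynomial of degree at most $r$ in $w$. So (1) applies with $Q\le(d+1)^r$. Moreover $L_t(w)\le\ell(w\cdot x_t,y_t)$ for all $w\in W$. It therefore suffices to find minorants such that, for all $y$ and all i.i.d. $u_1,\dots,u_m$ in $[-1,1]$,
$$\mathbb E\,\ell\Big(\frac{u_1+\dots+u_m}{m},y\Big)\le\mathbb E\,q_{z,y}(u_m).\tag{2}$$

**Lemma 3.1.** *Let $\ell$ be regular and $0<\varepsilon\le1$. There are minorants of degree at most $r(\ell,\varepsilon)$ such that, for all $y$ and all i.i.d. $u_1,u_2$ in $[-1,1]$,*
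$$(1-\varepsilon)\,\mathbb E\,\ell(u_1,y)+\varepsilon\,\mathbb E\,\ell\Big(\frac{u_1+u_2}2,y\Big)\le\mathbb E\,q_{u_1,y}(u_2).$$

**Proof.** Put $\lambda=\varepsilon\alpha/8$. Since $\ell''$ is uniformly continuous, the Bernstein polynomials of $\ell''(\cdot,y)$ converge uniformly in both arguments. Integrating twice gives $\ell=P+R$, where $P(\cdot,y)$ is a polynomial of degree at most some $r\ge2$ and $|R''|\le\lambda$. Omitting $y$, define
$$q_z(u)=P(u)+R(z)+R'(z)(u-z)-\tfrac\lambda2(u-z)^2.$$
By Taylor's theorem, $\ell(u)-\lambda(u-z)^2\le q_z(u)\le\ell(u)$. If $\sigma^2$ is the variance of $u_1$, then
$$\mathbb E\,q_{u_1}(u_2)\ge\mathbb E\,\ell(u_1)-2\lambda\sigma^2=\mathbb E\,\ell(u_1)-\varepsilon\alpha\sigma^2/4.$$
Strong convexity gives
$$\ell\Big(\frac{u_1+u_2}2\Big)\le\frac{\ell(u_1)+\ell(u_2)}2-\frac\alpha8(u_1-u_2)^2,$$
and the right side has expectation $\mathbb E\,\ell(u_1)-\alpha\sigma^2/4$. ∎

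Taking $\varepsilon=1$ gives (2) for $m=2$. If $\ell$ is polynomial, the learner simply predicts $v_t\cdot x_t$ and uses $L_t(w)=\ell(w\cdot x_t,y_t)$. This proves part (a).

For part (b), take the minorants
$$q_z(u)=\ell(z)+\ell'(z)(u-z)+\tfrac\alpha2(u-z)^2.$$
Write $\Delta=u_m-z$. The prediction is $z+\Delta/m$, and its loss is at most $\ell(z)+\ell'(z)\Delta/m+\beta\Delta^2/(2m^2)$. Since $\ell'$ is $\beta$-Lipschitz,
$$\mathbb E\,\ell'(z)\Delta=-\mathrm{Cov}(\ell'(z),z)\ge-\frac{\beta\sigma^2}{m-1},\qquad \mathbb E\Delta^2=\frac{m\sigma^2}{m-1}.$$
So the right side of (2) minus the left side is at least
$$\frac{\sigma^2}{2m(m-1)}\big(\alpha m^2-\beta(2m-1)\big)\ge0.$$
This proves Theorem 2.1. ∎

## 4 Showing Impossibility when the Budget is Below 2k

We now prove Theorem 2.2. We hide one slightly better predictor among many candidates. Its advantage is far smaller than the gain from averaging. We must therefore prevent the learner from using its spare features for any averaging, even a partial one.

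To do so, we add noise that every candidate cancels. We arrange that a set of $(2-\varepsilon)k$ features supports at most one noise-free linear combination, up to scaling.

### 4.1 Construction

Put
$$r=\Big\lfloor\frac{\log k}{3\log\log k}\Big\rfloor,\qquad D=\lfloor k^{1/r}\rfloor-1,\qquad\lambda=\frac{2\log(2k)}D.$$
Then $(D+1)^r\le k<(D+2)^r$ and $D\ge(\log k)^3-2$. Hence $r\lambda\to0$ and $D^r/k\to1$. For large $k$ we thus have $4\le r\le D$, $\lambda<1/2$, and
$$2(1-\lambda)^rD^r>(2-\varepsilon)k.\tag{3}$$

Let $n$ be the largest power of 2 with $kn^2\le d$. Let $F$ be the vector space over $\mathbb F_2$ with $n$ elements.

**Lemma 4.1.** *If $n$ is large in terms of $k$, there are linear maps $R_1,\dots,R_D:F\to F$ with the following property. Put $\pi_\sigma(z,a)=z+R_\sigma a$, and let $A\subseteq F^2$ have at most $2k$ elements. On average over $\sigma\in[D]$, at least $(1-\lambda)|A|$ elements of $A$ share their image under $\pi_\sigma$ with no other element of $A$.*

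**Proof.** Let $K_\sigma=\{(R_\sigma a,a):a\in F\}$ be the kernel of $\pi_\sigma$. We first choose the maps so that
$$\sum_\sigma\dim(U\cap K_\sigma)\le2\dim U\quad\text{for all subspaces }U\subseteq F^2\text{ with }\dim U\le2k.\tag{4}$$

Suppose (4) fails for a subspace $U$ of dimension $j$. Then $U$ contains a list of $2j+1$ vectors, each tagged with some $\sigma$ and lying in $K_\sigma$, such that vectors with the same tag have linearly independent second components. For independent uniform $R_\sigma$, a fixed such list meets all its membership conditions with probability $n^{-(2j+1)}$. There are at most $n^{2j}$ subspaces, each with at most $(2^jD)^{2j+1}$ tagged lists. So (4) fails with probability $O_k(1/n)$. Fix maps that satisfy it.

Now let $A$ be nonempty and let $U$ be its span. For a random variable $X$ in $U$, with $H$ denoting entropy, put
$$\Phi(X)=2H(X)-\sum_\sigma H(X\mid\pi_\sigma X)=\sum_\sigma H(\pi_\sigma X)-(D-2)H(X).$$
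We claim that $\Phi\ge0$. Let $X$ minimize $\Phi$, let $X'$ be an independent copy, and put $S=X+X'$. By the chain rule,
$$2H(X)=H(S)+H(X\mid S),$$
$$2H(\pi_\sigma X)=H(\pi_\sigma S)+H(\pi_\sigma X\mid\pi_\sigma S)\ge H(\pi_\sigma S)+H(\pi_\sigma X\mid S).$$
Thus $2\Phi(X)\ge\Phi(S)+\mathbb E_s\Phi(X\mid S=s)\ge\Phi(S)+\Phi(X)$, so $S$ is also a minimizer.

Each repetition of this step squares the Fourier coefficients of the law. They converge to the indicator of the group of characters that are constant on the support of $X$. So the uniform law on some subspace $U'\subseteq U$ is a minimizer. Its value is $2\dim U'-\sum_\sigma\dim(U'\cap K_\sigma)$, which is nonnegative by (4). This proves the claim.

Finally, take $X$ uniform on $A$. The fraction of elements that share their image under $\pi_\sigma$ is at most $H(X\mid\pi_\sigma X)$. By the claim, these entropies sum to at most $2\log|A|\le\lambda D$. ∎

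**Features and candidates.** A *pattern* is a string $s\in([D]\cup\{*\})^r$ with at most one star. There are $k_0=D^r+rD^{r-1}\le k$ patterns. Write $s[i\to\sigma]$ for $s$ with its $i$-th symbol replaced by $\sigma$. For $a\in F^r$ define
$$\varphi_s(a)=\begin{cases}\sum_jR_{s_j}a_j\in F&\text{if }s\text{ has no star},\\[2pt] \big(\sum_{j\ne i}R_{s_j}a_j,\;a_i\big)\in F^2&\text{if }s_i=*.\end{cases}$$

There is a feature $(s,\omega)$ for each pattern $s$ and each $\omega$ in $F$ or $F^2$, respectively. The features with a given $s$ form *table* $s$. This uses at most $kn^2\le d$ features. Any remaining features are always zero, and we ignore them. The *candidates* are
$$w_a=\frac1{k_0}\sum_se_{(s,\varphi_s(a))},\qquad a\in F^r.$$
They belong to $W_k$ in both normalizations.

**Checks.** For each pattern with $s_i=*$, each $\sigma\in[D]$ and each $z\in F$, define the *check*
$$\chi=\sum_{\omega:\,\pi_\sigma(\omega)=z}e_{(s,\omega)}\;-\;e_{(s[i\to\sigma],z)}.$$
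Since $\pi_\sigma(\varphi_s(a))=\varphi_{s[i\to\sigma]}(a)$, every check is orthogonal to every candidate. Each feature occurs in at most $D$ checks.

**Parameters.** Choose $Z=Z(k)\ge1$ with the following property. Every solvable linear system with at most $2k$ equations, at most $2kD$ unknowns, and integer data in $[-k,k]$ has a solution with entries in $[-Z,Z]$. Such a $Z$ exists because there are finitely many such systems.

Let $[\theta-\rho,\theta+\rho]\subset(-1,1)$, $0<h\le\rho/(2kDZ)$ and $y_0\in Y$. These will be chosen at the end. Put $\tau=\rho/(2D)$ and
$$\Gamma=2^{-r}\Big|\sum_{j=0}^r(-1)^j\binom rj\ell(\theta+jh,y_0)\Big|,$$
$$\Lambda=(r+1)16^D,\qquad\eta=\frac{\alpha\Gamma}{2G^2\Lambda^2},\qquad\gamma_0=\frac{\eta\Gamma}2.$$
We have $\alpha\le G$ and $\Gamma\le G$, so $\eta\le1/2$.

**Examples.** There are two kinds of examples.

- *Base examples.* Draw $u$ uniformly from $\{\theta,\theta+h,\dots,\theta+rh\}$. Put $x=u\mathbf 1+\sum_\chi\xi_\chi\chi$, with $\xi_\chi$ independent and uniform in $[-\tau,\tau]$. Independently of $\xi$, draw $y$ from a distribution with $\mathbb E\,\ell'(u,y)=0$. One exists because $\ell$ is two-sided.
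- *Signal examples.* Draw independent fair bits $g_i(a)\in\{0,1\}$ for $i\in[r]$ and $a\in F$. Let $s^i$ be the pattern with a star at $i$ and 1 elsewhere. Let $\hat g$ equal $g_i(a)$ on each feature $(s^i,(z,a))$, and 0 on all other features. Put $x=\theta\mathbf 1+k_0h\hat g+\sum_\chi\xi_\chi\chi$, with $\xi_\chi$ independent and uniform in $(1-1/k)[-\tau,\tau]$. The label is $y_0$.

All these feature values lie in $[\theta-\rho,\theta+\rho]$. Candidate $w_a$ predicts $u$ on a base example, and $\theta+h\sum_ig_i(a_i)$ on a signal example.

The distribution $P_0$ produces a signal example with probability $\eta$, and a base example otherwise. Under $P_0$ all candidates have the same expected loss, which we call $M$.

The distribution $P_a$ is the same, except that in signal examples the bits are conditioned on the parity of $\sum_ig_i(a_i)$. For one parity this lowers the expected loss of $w_a$ on signal examples by $\Gamma$, and we choose that parity. So under $P_a$, candidate $w_a$ has expected loss $M-2\gamma_0$.

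### 4.2 Analysis

Fix a set $I$ of at most $(2-\varepsilon)k$ features. Let $V_I$ be the space of vectors that are supported in $I$ and orthogonal to all checks. We prove four claims.

#### Claim A: At most one combination is free of noise

*Either $V_I=\{0\}$, or $V_I$ is spanned by a 0/1 vector with exactly one 1 in each table.*

Let $v\in V_I$, and let $N(s)$ count its nonzero entries in table $s$. If $s_i=*$, the checks say that table $s[i\to\sigma]$ of $v$ is obtained by summing table $s$ over the fibers of $\pi_\sigma$. An entry that is alone in its fiber cannot cancel. By Lemma 4.1,
$$N(s[i\to\sigma])\le N(s)\ \text{ for all }\sigma,\qquad\mathbb E_\sigma N(s[i\to\sigma])\ge(1-\lambda)N(s).\tag{5}$$

Suppose that $N(s)\ge2$ for some $s$. By (5) and $\lambda<1/2$, we may assume that $s$ has no star. For $i=1,\dots,r$ in turn, replace the $i$-th symbol by a star and then by a uniform element of $[D]$. By (5), the first step does not decrease $N$, and the second keeps at least a $1-\lambda$ fraction in expectation. The final pattern is uniform in $[D]^r$. Hence $|I|\ge2(1-\lambda)^rD^r$, contradicting (3).

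So each table of $v$ has at most one nonzero entry. The checks also force all tables to have the same sum. If that sum is zero then $v=0$, so $\dim V_I\le1$. Otherwise, scale the sum to 1. ∎

#### Claim B: Signal examples look like base examples

*There is a candidate $w$, depending only on $I$, such that the law of $(x(I),w\cdot x)$ for signal examples is at most $\Lambda$ times its law for base examples.*

If $V_I$ is spanned by $v$ as in Claim A, let $(s^i,(z_i,a_i))$ be the position of the 1 in table $s^i$. If $V_I=\{0\}$, choose any $a$. Put $w=w_a$.

Condition on the bits $g$. Put $j=\sum_ig_i(a_i)$, $u=\theta+jh$ and $\psi=k_0\hat g-j\mathbf 1$. The signal example is
$$x=u\mathbf 1+h\psi+\sum_\chi\xi_\chi\chi,\qquad\text{and}\qquad w\cdot x=u.$$
The vector $\psi$ is orthogonal to $V_I$, since $v\cdot\psi=k_0j-jk_0=0$. By the definition of $V_I$, it follows that $\psi(I)=\sum_\chi\zeta_\chi\chi(I)$, where the sum runs over the at most $2kD$ checks that meet $I$. We can take $|\zeta_\chi|\le Z$.

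Thus $x(I)$ is the restriction of a base example with value $u$ and noise $\xi+h\zeta$. Since $hZ\le\tau/k$, this noise is uniform on a subcube of the cube used for base examples. On the checks that meet $I$, the subcube has relative volume at least $(1-1/k)^{2kD}\ge16^{-D}$. A base example has value $u$ with probability $1/(r+1)$. This proves the bound for each $g$, and we average over $g$. ∎

#### Claim C: Under $P_0$ the learner barely beats a candidate

*Every prediction $\hat y$ computed from $x(I)$ and independent randomness has expected loss at least $M-\gamma_0$ under $P_0$.*

Take $w$ from Claim B, and let $\Delta$ be the expectation of $|\hat y-w\cdot x|$ on base examples. Given a base example with value $u$, the expected loss is $\alpha$-strongly convex in the prediction and is minimized at $u=w\cdot x$. So on base examples, $\hat y$ loses at least $\alpha\Delta^2/2$ more than $w$.

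On signal examples, Claim B shows that $\hat y$ gains at most $G\Lambda\Delta$ over $w$. The total excess over $M$ is therefore at least
$$\frac{\alpha\Delta^2}4-\eta G\Lambda\Delta\ge-\frac{\eta^2G^2\Lambda^2}\alpha=-\gamma_0.\qquad∎$$

#### Claim D: The learner cannot find the good candidate

*For every learner with budget $(2-\varepsilon)k$ there is an $a$ such that its expected total loss on $T$ independent examples from $P_a$ is at least*
$$T(M-\gamma_0)-2\|\ell\|_\infty T^2(2k/n)^r.$$

Say that $I$ *exposes* $a$ if for every $i$ it contains a feature of the form $(s^i,(z,a_i))$. A set exposes at most $(2k)^r$ of the $n^r$ values of $a$.

If $I$ does not expose $a$, then $x(I)$ does not depend on one of the $r$ bits in the parity condition. In that case $(x(I),y)$ has the same law under $P_a$ and $P_0$. We can therefore couple the runs under $P_a$ and $P_0$ so that they agree until the learner chooses a set that exposes $a$.

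The run under $P_0$ does not depend on $a$. So for some $a$, it exposes $a$ with probability at most $T(2k/n)^r$. Its expected total loss is at least $T(M-\gamma_0)$, by Claim C applied in each round given the past. The total losses of the two runs never differ by more than $2\|\ell\|_\infty T$. ∎

#### Summarization

Under $P_a$, candidate $w_a$ has expected total loss $T(M-2\gamma_0)$. By Claim D, on some fixed sequence
$$\text{regret}\ge\frac{\gamma_0T}2\quad\text{whenever}\quad T\le\frac{\gamma_0}{4\|\ell\|_\infty}\Big(\frac n{2k}\Big)^r,\qquad\text{where }\gamma_0=\frac{\alpha\Gamma^2}{4G^2\Lambda^2}.\tag{6}$$
Here $n\ge\frac12\sqrt{d/k}$, and $r/2-3>\kappa$ for large $k$. It remains to choose $\theta,\rho,h$ and $y_0$.

For part (a), choose $y_0$ so that $\ell(\cdot,y_0)$ is not a polynomial of degree less than $r$. For some $\rho>0$, it is not such a polynomial on $J=(-1+3\rho,1-3\rho)$. A continuous function whose $r$-th differences vanish on $J$ for all small steps is such a polynomial on $J$: mollify it and let the step tend to zero. So some $\theta\in J$ and some admissible $h$ give $\Gamma>0$. None of these choices depends on $d$, and (6) proves (a).

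For part (b), the loss is regular and two-sided. Take $\theta=0$ and $\rho=d^{-1/2}$, so that $\|x\|_2\le1$. Take $h=\rho/(2kDZ)$ and $y_0=h$. Then $\ell(jh,y_0)$ equals the cubic $h^2(j-1)^2+h^3(j-1)^3$ for $j\ge1$, and exceeds it by $2h^3$ at $j=0$. Since $r\ge4$, we get $\Gamma=2^{1-r}h^3$. Thus $\gamma_0=\Theta_k(d^{-3})$, and (6) proves (b). ∎

## 5 Showing Impossibility when k Grows

Theorem 2.2 fixes $k$ and lets $d$ grow. The threshold is the same along every subpolynomial growth rate of $k$.

**Theorem 5.1.** *Use the box normalization, and let $\ell$ be regular, two-sided and not polynomial. Let $k=k(d)\to\infty$ with $k=d^{o(1)}$, and fix $\varepsilon,\delta\in(0,1)$ and $C>0$. For all large $d$, no learner with budget $(2-\varepsilon)k$ has regret at most $d^CT^{1-\delta}$ for all $T$.*

**Proof.** Fix a large constant $k_1$, and take $r,D,Z$ from Section 4 for $k_1$ and $\varepsilon/2$. We may assume that $\delta r/2>C$. Build the tables and examples as before, but use the actual $k$ in the definition of $n$ and in the factor $1-1/k$.

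Replace each feature $f$ by $m=\lfloor k/k_1\rfloor$ *shares*
$$x_f+\xi'_{f,j}-\xi'_{f,j+1},\qquad j\in\mathbb Z/m\mathbb Z.$$
The $\xi'_{f,j}$ are independent and uniform. Their range is $[-\rho/2,\rho/2]$ in base examples, and $1-1/k$ times this interval in signal examples. The shares of $f$ average to $x_f$. Spreading each weight evenly over the shares therefore gives candidates in $W_k$ with unchanged predictions. There are at most $kn^2\le d$ shares.

We check Claim B. Let $I^\circ$ be the set of features all of whose shares are observed. For large $d$ we have $|I^\circ|\le(2-\varepsilon/2)k_1$. Choose $w$ and $\zeta$ as in Claim B for $I^\circ$. The remainder $\psi'=\psi-\sum_\chi\zeta_\chi\chi$ vanishes on $I^\circ$, and its entries are at most $Z'=k_1+DZ$ in absolute value.

For a partly observed feature $f$, the observed shares form paths in the cycle $\mathbb Z/m\mathbb Z$. So we can solve $\zeta'_{f,j}-\zeta'_{f,j+1}=\psi'_f$ for all observed $j$, with $|\zeta'_{f,j}|\le kZ'$. Put $\zeta'=0$ on all other features. The observed shares are then those of a base example with noise $(\xi+h\zeta,\ \xi'+h\zeta')$.

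If $h\le c/k^2$ for a small constant $c$, this noise stays in the ranges used for base examples. At most $2k(D+2)$ noise variables affect the observed shares. Hence Claim B holds with the constant $\Lambda=(r+1)16^{D+2}$. Claims C and D follow as before, where a feature counts towards exposure if any of its shares is observed. So (6) holds.

Take the constants $\theta,\rho,y_0$ and the step $h_1$ chosen in Section 4 for $k_1$, which give a value $\Gamma_1>0$. Put $h=h_1/N$ for an integer $N=\Theta(k^2)$ large enough that $h\le c/k^2$. An $r$-th difference with step $h_1$ is a sum of $N^r$ such differences with step $h$. Thus some $\theta'\in[\theta,\theta+rh_1]$ gives $\Gamma\ge\Gamma_1N^{-r}=d^{-o(1)}$. Use $\theta'$ in the examples. All shares then lie within $3\rho$ of $\theta$, and so in $[-1,1]$.

Now (6) gives regret $d^{-o(1)}T$ at a horizon $T=d^{r/2-o(1)}$. This exceeds $d^CT^{1-\delta}$ for large $d$. ∎

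## 6 Showing Impossibility for the Absolute Loss

Convexity alone does not suffice for Theorem 2.1.

**Theorem 6.1.** *Use the box normalization and the loss $|u-y|$ with $Y=[-1,1]$. If $2\le k\le d$ and $T\le\frac12(d/(2b))^k$, every learner with budget $b$ has regret at least $2^{-b}T/(2k)$ on some sequence. In particular, no budget depending only on $k$ admits an SRA.*

**Proof.** As in [1], each example is a random sign times a 0/1 vector. Use features $(i,a)$ with $i\in[k]$ and $a\in[n]$, where $n=\lfloor d/k\rfloor$. Under $P_0$, draw a uniform sign $\sigma$ and independent fair bits $g_i(a)$, and put $x_{(i,a)}=\sigma g_i(a)$. The label is $\sigma/k$ or $\sigma$, with equal probability. Under $P_a$, for $a\in[n]^k$, condition on $\sum_ig_i(a_i)$ being odd.

Given $\sigma$ and the bits, a prediction $u$ has expected loss
$$\tfrac12(1-1/k)+\mathrm{dist}(\sigma u,[1/k,1]).$$
Under $P_a$ the distance is always zero for $w_a=\frac1k\sum_ie_{(i,a_i)}$.

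Suppose the observed set does not contain the support of $w_a$. Then the observation and label have the same law as under $P_0$. With probability at least $2^{-b}$ all observed features are zero. In that case $\sigma$ is still uniform, so the expected distance is at least $1/k$.

One set contains the supports of at most $(b/k)^k$ candidates, which is at most a $(2b/d)^k$ fraction. By the coupling in Claim D, for some $a$ the learner never observes the whole support of $w_a$, with probability at least $1/2$. Each round then contributes at least $2^{-b}/(2k)$ to the expected regret. ∎

## 7 Costly features

In the model of Zolghadr et al. [4], observing feature $i$ costs a known amount $c_i\in[0,1]$. Write $c(I)=\sum_{i\in I}c_i$, and let $c(w)$ be the cost of the support of $w$. Here the factor 2 drops to $1+\varepsilon$.

**Theorem 7.1.** *Let $\ell$ be regular and $0<\varepsilon\le1$, and use either normalization. There is $r=r(\ell,\varepsilon)$ such that, for every $k\le d$, some learner satisfies*
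$$\mathbb E\sum_t\big(\ell(\hat y_t,y_t)+c(I_t)\big)\le\min_{w\in W_k}\sum_t\big(\ell(w\cdot x_t,y_t)+(1+\varepsilon)c(w)\big)+O_{\ell,\varepsilon}\big(kd^{r/2}\sqrt{kT\log(2dT)}\big).$$
*It also has $\mathbb E|I_t|\le(1+\varepsilon)k$ in every round.*

**Proof.** Take the minorants of Lemma 3.1. In round $t$, draw $w^1,w^2\sim\mu_t$ and a bit $E_t$ with mean $\varepsilon$, all independently, and write $u_j=w^j\cdot x_t$. If $E_t=0$, observe the support of $w^1$ and predict $u_1$. If $E_t=1$, observe both supports and predict $(u_1+u_2)/2$. Run the bandit algorithm with $v_t=w^2$ and
$$L_t(w)=E_t\big(q_{u_1,y_t}(w\cdot x_t)+(1+\varepsilon)c(w)\big).$$

The learner can compute $L_t(v_t)$ in both cases. These functions are bounded by $O(k)$, and they lie in a fixed space of dimension at most $(d+1)^r+1$.

Given the past, the expected cost of the round is at most $(1+\varepsilon)\mathbb E\,c(w^2)$. Together with Lemma 3.1, this gives
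$$\varepsilon\,\mathbb E\big(\ell(\hat y_t,y_t)+c(I_t)\big)\le\mathbb E\,L_t(v_t).$$
For a fixed $w\in W$,
$$\mathbb E\,L_t(w)\le\varepsilon\big(\ell(w\cdot x_t,y_t)+(1+\varepsilon)c(w)\big).$$
Apply (1) and divide by $\varepsilon$. Rounding from $W_k$ to $W$ does not increase $c(w)$. Finally, $|I_t|\le(1+E_t)k$. ∎

Taking $k=d$ covers all linear predictors of norm at most 1. Taking all costs to be zero shows that the factor 2 in Theorem 2.2 comes from enforcing the budget in every round. For the logistic loss in the box normalization, an SRA can observe $1.01k$ features on average, but no SRA observes at most $1.99k$ features in every round.
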